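# Unique Factorization of Cellular Responses without a Shared Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbation screen across cell lines should reveal which part of a response is common to all lines and which part depends on the line. Existing guarantees for this split use one decoder for all lines, overlapping cell populations and known latent dimensions. We show that none of these is needed. In each context, consider the vector of log-likelihood ratios of the treatments against the control. If this vector is bounded and in convex position, then it is a sum of finitely many independent *prime* responses, and every independent summand is a sum of primes. Any collection of such contexts therefore has a greatest common factor. This identifies the shared and interaction blocks from unpaired data, with a different measurable decoder in each context. No smoothness or genericity is assumed, and the result is stable in total variation. On compact connected analytic manifolds, analytic factorizations are unique even without convex position. The proofs rest on a refinement of the Titchmarsh–Lions theorem on supports of convolutions.

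## 1 Introduction

Single-cell screens apply one panel of treatments to many cell lines (Srivatsan et al., 2020; McFarland et al., 2020). Treatments are crossed with contexts in order to separate the response that all contexts share from the response that makes a drug selective.

Mao et al. (2024) formalized this goal as a Factorized Causal Representation (FCR). Expression is a nonlinear mixture of a context block $\mathbf z_x$, a treatment block $\mathbf z_t$ and an interaction block $\mathbf z_{tx}$. Their analysis leaves three difficulties.

First, it compares the densities of different contexts at the same expression vector. Cell lines usually form separate clusters, and on disjoint supports a shared decoder says almost nothing. Second, it assumes independent scalar components and known block dimensions, and does not say whether a given screen has a canonical split at all. Third, the hypothesis of its block-wise result (their Theorem 4.5) fails in every finite design with an interaction block. Lyapunov's convexity theorem gives a set $B\subset\mathcal Z_{tx}$ of probability $1/2$ in all conditions, and $\mathcal Z_x\times B\times\mathcal Z_t$ violates that hypothesis.

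We take a different route. We prove that the response of a single context factors uniquely into independent primes, among all measurable representations (Theorem 4.3). The shared response is then the greatest common factor of the contexts, and the interaction is the quotient (Theorem 4.6). This decomposition exists for every screen that satisfies two conditions on the observed distributions, and approximate fits recover it (Theorem 5.1). Neither condition can simply be dropped (Section 6).

## 2 Related Work

**Identifiable nonlinear ICA.** Auxiliary variables identify independent scalar sources under a smooth shared decoder (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019; Khemakhem et al., 2020). Kong et al. (2022) and Mao et al. (2024) add invariant and interaction blocks. We take from this literature the use of log-likelihood ratios, which Yi et al. (2026) treat in general. Whether nearly equal fits have nearly equal representations is a separate question (Nielsen et al., 2025; Nelson et al., 2026).

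**Shared factors across domains.** Von Kügelgen et al. (2021) isolate shared content from paired observations. Without pairs, Sturma et al. (2023) and Timilsina et al. (2024) treat linear decoders. Our matching of factors by their laws follows Sturma et al. Xi et al. (2024) align nonlinear modalities through treatment classifiers, assuming that treatments act only on the shared variable. That is the case with no interaction. Greatest common divisors also underlie multichannel blind deconvolution (Xu et al., 1995).

**Unique factorization.** Convolution factorizations of probability laws are generally not unique (Linnik and Ostrovskii, 1977). Linear independent subspaces are unique up to a Gaussian part (Gutch and Theis, 2012). Nonlinear maps create further exceptions (Lukacs, 1955; Gyotoku, 2026). To our knowledge, unique factorization for laws in convex position is new.

## 3 Preliminaries

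A *screen* has treatments $t\in\{0,\dots,m\}$, with $0$ the control, and a finite set $\mathcal X$ of contexts. In context $x$ we observe laws $P_{t,x}$ on a standard Borel space $\mathcal Y_x$. These are mutually absolutely continuous within each context. Nothing relates the spaces or supports of different contexts.

### 3.1 Generative Model

We allow the FCR model a separate injective measurable decoder in each context:
$$\mathbf y=g_x(\mathbf z_x,\mathbf z_{tx},\mathbf z_t).$$
The blocks are independent given $(t,x)$. The law of $\mathbf z_t$ depends only on $t$, and that of $\mathbf z_x$ only on $x$. Blocks may be discrete or continuous, with any internal dependence.

The *response profile* of a cell is
$$L_x(\mathbf y)=\Big(\log\frac{dP_{t,x}}{dP_{0,x}}(\mathbf y)\Big)_{t=1}^m\in\mathbb R^m .$$
It is the logit vector of an ideal treatment classifier. Let $\mu_x$ be its law under the control. For a statistic $\mathbf z$ of $\mathbf y$, define its profile $\ell(\mathbf z)$ in the same way from the laws of $\mathbf z$. Expectations are under the control, and superscripts denote coordinates. Every profile $C$ is *normalized*: $\mathbb E e^{C^t}=1$ for all $t$.

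We use only the following consequences of the model.

**Definition 3.1 (Representation).** A *representation* of a screen is a pair of statistics $(\mathbf z_t,\mathbf z_{tx})$ in each context such that:

1. $L_x$ is a function of the pair;
2. the two are independent under every treatment;
3. the law of $\mathbf z_t$ under each treatment does not depend on $x$.

The first two conditions give
$$L_x=\ell(\mathbf z_t)+\ell(\mathbf z_{tx}),\qquad\text{with independent summands.}\tag{1}$$

### 3.2 Model Identifiability

One can always put everything into $\mathbf z_{tx}$, so some minimality is necessary. Say that a law $\nu$ *divides* $\mu$ if $\mu=\nu*\nu'$ for some law $\nu'$.

**Definition 3.2 (Block-wise Identifiability).** A representation is *minimal* if only point masses divide the laws of $\ell(\mathbf z_{tx})$ in all contexts. The blocks are *identifiable* if all minimal representations have the same profiles $\ell(\mathbf z_t)$ and $\ell(\mathbf z_{tx})$, almost surely in every context.

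Call a block *reduced* if it is a function of its profile, so that the treatments distinguish its states. For reduced blocks, Definition 3.2 gives the usual conclusion $\hat{\mathbf z}_t=h(\mathbf z_t)$ with $h$ invertible. The same $h$ serves all contexts, so the contexts are aligned. The block $\mathbf z_x$ is not identifiable with separate decoders, since a decoder can absorb any law-preserving map of $\mathbf z_x$ that depends on the other blocks.

**Definition 3.3 (Unique Factorization).** A law $\mu$ on $\mathbb R^m$ *factors uniquely* if there are Borel maps $\phi_1,\dots,\phi_k:\mathbb R^m\to\mathbb R^m$ such that:

1. for $L\sim\mu$, the *primes* $L_i=\phi_i(L)$ are independent, nonconstant and sum to $L$ up to a constant;
2. whenever $C,D$ are independent, on any probability space, and $C+D\sim\mu$, there is $I\subseteq\{1,\dots,k\}$ such that $C-\sum_{i\in I}\phi_i(C+D)$ is almost surely constant.

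We write $L_I=\sum_{i\in I}L_i$. When $L$ is a profile, we shift each prime so that it is normalized. Then $dP_t/dP_0=\prod_i e^{L_i^t}$. Hence the primes are independent under every treatment, and each $L_I$ is its own profile.

## 4 Identifiability Results

We first factor one context (Section 4.1) and then compare contexts (Section 4.2). Section 4.3 treats analytic latent manifolds. All proofs are in Appendix A.

### 4.1 Prime factorization within a context

Let $L\sim\mu$ be the profile of one context. Write $K(\mu)$ for the convex hull of the support of $\mu$.

**Assumption 4.1 (Bounded Response).** $L$ is bounded.

**Assumption 4.2 (Convex Position).** $L$ is almost surely an extreme point of $K(\mu)$.

The first is strict overlap between treatments within the context. The second holds if each cell state is the unique maximizer of some contrast $\langle\theta,L\rangle$. It is a global form of sufficient variability: the rank condition of Hyvärinen et al. (2019) makes each state a strict *local* maximizer of a contrast. Both assumptions concern only the observed laws.

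**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, $\mu$ factors uniquely, with at most $m$ primes.*

Thus any encoder whose blocks are independent under each treatment, and jointly retain the information about the treatment, recovers a partition of the primes. Nothing is assumed about its regularity, dimension or prior.

The main step holds without convex position.

**Theorem 4.4.** *Let $\alpha_1,\alpha_2,\beta_1,\beta_2$ be compactly supported laws on $\mathbb R^m$ with $\alpha_1*\alpha_2=\beta_1*\beta_2$. There are nonempty compact convex sets $K_{ij}$ such that*
$$K(\alpha_i)=K_{i1}+K_{i2},\qquad K(\beta_j)=K_{1j}+K_{2j}\qquad(i,j=1,2).$$

The theorem of supports gives only $K(\alpha_1)+K(\alpha_2)=K(\beta_1)+K(\beta_2)$, which is weaker. A regular hexagon is both a sum of two triangles and a sum of a segment and a rhombus, and these sums have no common refinement. For lattice laws, Theorem 4.4 follows by factoring polynomials and taking Newton polytopes. In general we factor Laplace transforms, whose factors need not be transforms of measures.

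The next result shows that the hypotheses hold for broad nonparametric families. It also covers the Gaussian priors used by Mao et al. Here $z\in\mathbb R^n$ collects the latent variables that respond to treatment.

**Proposition 4.5.** *In (a) and (b), let $z$ consist of independent blocks with arbitrary control laws on closed balls $\mathcal B_i$. Let treatment $t$ reweight block $i$ by $e^{f_{t,i}}$ with $f_{t,i}\in C^2(\mathcal B_i)$, and put $f_t=\sum_i f_{t,i}$.*

*(a) There is $\varepsilon>0$, depending only on the balls, with the following property. Suppose the span of $1,f_1,\dots,f_m$ contains functions within $C^2$-distance $\varepsilon$ of each of $z_1,\dots,z_n,|z|^2$. Then both assumptions hold and all blocks are reduced. Each scalar block whose support is a nondegenerate interval has a prime profile.*

*(b) If the tuples $(f_{t,i})_i$ are i.i.d. over $t$ with full support in $\prod_iC^2(\mathcal B_i)$, then almost surely (a) applies for all large $m$.*

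*(c) Suppose instead that $z$ has independent Gaussian coordinates under every treatment, so that $L=W(z_1,z_1^2,\dots,z_n,z_n^2)^\top+\mathrm{const}$. If $W$ has rank $2n$, then $\mu$ factors uniquely, and the primes are the profiles of the coordinates.*

Part (a) gives a nonempty open set of models with only $m=n+1$ non-control treatments. Its last sentence gives component-wise identifiability when the components are independent.

### 4.2 Block-wise identifiability of $\mathbf z_t$ and $\mathbf z_{tx}$

Let $\mathcal J$ be the set of laws that occur as the law of a prime in every context. For $J\subseteq\mathcal J$, let $S_x^J$ be the sum of the primes of context $x$ whose laws lie in $J$. Put $S_x=S_x^{\mathcal J}$. We measure the size of a response by a sum of squared Hellinger distances,
$$\mathcal H(\mathbf z)=\sum_{t=1}^m\big(1-\mathbb E\,e^{\ell(\mathbf z)^t/2}\big).$$

**Theorem 4.6.** *Suppose every $\mu_x$ factors uniquely, as it does under Assumptions 4.1 and 4.2.*

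1. *The pair $(S_x,\,L_x-S_x)$ is a representation.*
2. *Every representation has $\ell(\mathbf z_t)=S_x^J$ for one set $J\subseteq\mathcal J$ that does not depend on $x$.*
3. *The following are equivalent: the representation is minimal; $J=\mathcal J$; it maximizes $\mathcal H(\mathbf z_t)$ among all representations.*

*In particular, a minimal representation exists and its blocks are identifiable.*

The theorem applies to as few as two contexts. It also resolves the interaction further, because each remaining prime law comes with the set of contexts in which it occurs.

When the contexts do overlap, all three blocks can be recovered. Consider any finite set of observed pairs $(t,x)$ that forms a connected bipartite graph. Suppose their laws are mutually absolutely continuous on one space. Form the *pooled profile* of all conditions against a reference condition. Call one of its primes a *treatment prime* if its law depends only on $t$, and a *context prime* if its law depends only on $x$.

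**Corollary 4.7.** *Suppose the pooled profile factors uniquely. In any FCR with a shared decoder, $\ell(\mathbf z_t)$ is a sum of treatment primes and $\ell(\mathbf z_x)$ is a sum of context primes. If $\ell(\mathbf z_{tx})$ contains no prime of either kind, the data determine all three profiles.*

### 4.3 Analytic latent manifolds

Suppose $L$ takes values in a connected real-analytic submanifold $M\subset\mathbb R^m$ without boundary, and charges every nonempty open subset of $M$. Call a decomposition of $L$ into independent summands *analytic* if they take values in analytic submanifolds $M_i$ such that addition $\prod_iM_i\to M$ is an analytic diffeomorphism. This holds when the block profiles are analytic and their sum embeds the latent space onto $M$. The decoder need not be analytic.

**Theorem 4.8.** *Suppose $M$ is compact. More generally, suppose $M$ is bounded and some nonempty open subset of $M$ consists of extreme points of $K(\mu)$. Then there is an analytic decomposition $L=\sum_iL_i$ such that every summand of every analytic decomposition is some $L_I$, up to a constant.*

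For compact latent manifolds, this asks only that the treatments embed the latent space. It resembles the decomposition theorem of de Rham (1952), with no exceptional flat factor.

## 5 Methodology

Theorem 4.6 suggests a simple objective: fit each context with its own decoder, tie the prior of $\mathbf z_t$ across contexts, and maximize $\mathcal H(\mathbf z_t)$ among good fits. No block dimension has to be known.

### 5.1 Approximate Fits

**Theorem 5.1.** *Suppose every $\mu_x$ factors uniquely. Let $\hat P^N$ be screens on the same spaces with $\hat P^N_{t,x}\to P_{t,x}$ in total variation. Let $(\hat{\mathbf z}^N_t,\hat{\mathbf z}^N_{tx})$ be any representation of $\hat P^N$, with profiles computed under $\hat P^N$. Then there are sets $J_N\subseteq\mathcal J$ such that*
$$\ell(\hat{\mathbf z}_t^N)-S_x^{J_N}\to0\quad\text{in $P_{t,x}$-probability, for all }t,x.$$
*If $\liminf_N\mathcal H(\hat{\mathbf z}^N_t)\ge\mathcal H(S_x)$, then $\ell(\hat{\mathbf z}_t^N)\to S_x$ and $\ell(\hat{\mathbf z}_{tx}^N)\to L_x-S_x$ in the same sense.*

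The fitted screens need not satisfy either assumption, and their dimensions and Lipschitz constants may diverge.

### 5.2 Transferring a Treatment

Suppose a further treatment $*$ is observed only in context $x_0$. Assume the enlarged screen has a representation which, on the original treatments, is minimal with $\mathbf z_t$ reduced. Then $S_x$ is the same injective function of $\mathbf z_t$ in every context. Let $r$ be the density ratio of $S_{x_0}$ between $*$ and the control. In any context where $*$ leaves the law of $\mathbf z_{tx}$ unchanged, (1) gives
$$dP_{*,x}=r(S_x)\,dP_{0,x}.$$

## 6 Examples

**Boundedness cannot be dropped.** Take two contexts, with $\mathbf y\sim N(0,I_2)$ under the control. Two mean shifts and one variance change give
$$L_x=(W_x\mathbf y,\,-|\mathbf y|^2)+\mathrm{const},\qquad W_1=\mathrm{diag}(1,2),\quad W_2=\mathrm{diag}(2,1).$$
These profiles lie on paraboloids, so they are in convex position. Coordinates in any orthonormal basis are independent under all treatments. The coordinate $s=\langle e,\mathbf y\rangle$ has profile $(sW_xe,-s^2)+\mathrm{const}$.

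Now $W_1e_1=W_2e_2$ for $e_1=(2,\pm1)/\sqrt5$ and $e_2=(1,\pm2)/\sqrt5$. Each sign gives a representation with $\mathbf z_t=\langle e_x,\mathbf y\rangle$. Both are minimal: the two interaction profiles lie on parabolas in nonparallel planes, and a law on a parabola has no nontrivial factorization (Appendix A.3). Yet their treatment blocks differ.

**Convex position cannot be replaced by injectivity.** Let the control be uniform on $\{0,\dots,5\}$ in one context and on $\{0,1,3,4\}$ in another. Let one treatment reweight both by $e^y$. The profiles are bounded and injective. However,
$$\{0,\dots,5\}=\{0,1\}+\{0,2,4\}=\{0,3\}+\{0,1,2\},\qquad\{0,1,3,4\}=\{0,1\}+\{0,3\}.$$
Either $\{0,1\}$ or $\{0,3\}$ can be the shared block of a minimal representation.

## 7 Discussion

Under two observable conditions, the split into shared and context-specific responses is a property of the screen itself. Every minimal representation finds the same split, even when the contexts have no cell state in common.

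There are limits. Convex position is a global condition, and for continuous states it calls for more treatments than responsive dimensions. The component-wise theorem of Mao et al. allows unbounded ratios, so our results do not contain it. A prime counts as shared only when its law agrees exactly across contexts. Theorem 5.1 gives neither a rate nor an efficient algorithm, and we report no experiments. We do not know whether Theorem 4.8 holds for smooth manifolds.

## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 4.4

We use three standard facts about plurisubharmonic (psh) functions.

- **(F1)** On $\mathbb C^m$, every effective divisor is the divisor of an entire function. Every closed positive $(1,1)$-current is $dd^c$ of a psh function. A real distribution with $dd^c\ge0$ is given by a unique psh function, and one with $dd^c=0$ is the real part of an entire function (Lelong and Gruman, 1986). In particular, psh functions that agree almost everywhere agree everywhere.
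- **(F2)** A sequence of psh functions that is locally uniformly bounded above, and bounded at one point, has a subsequence $u_j$ converging in $L^1_{\rm loc}$ to a psh function $U$. Moreover $\limsup_ju_j\le U$ everywhere (Hörmander, 1983, Theorem 4.1.9).
- **(F3)** Let $\psi$ be subharmonic on $\mathbb C$, with $\psi(w)\le c(1+|w|)$ and $\psi\le0$ on the imaginary axis. If $\limsup_{\lambda\to+\infty}\psi(\lambda)/\lambda\le\kappa$, then $\psi(w)\le\kappa\operatorname{Re}w$ for $\operatorname{Re}w>0$. This is the Phragmén–Lindelöf principle (Ransford, 1995, Section 2.3).

The scaling limits and the passage to support functions follow the classical theory of indicators (Hörmander, 1983, Chapter 16; Sigurdsson, 1986). The work here is to apply them to factors whose growth is not controlled. There are five steps.

**Step 1 (Factoring the transforms).** For each of the four laws $\nu$, let $H_\nu(\zeta)=\int e^{\langle\zeta,y\rangle}d\nu(y)$ and $u_\nu=\log|H_\nu|$. Let $h_\nu$ be the support function of $K(\nu)$.

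By (F1), choose an entire $F_{11}$ whose divisor is the minimum of the divisors of $H_{\alpha_1}$ and $H_{\beta_1}$. The entire functions $F_{12}=H_{\alpha_1}/F_{11}$ and $F_{21}=H_{\beta_1}/F_{11}$ have divisors with no common component. Since $F_{12}H_{\alpha_2}=F_{21}H_{\beta_2}$, the function $F_{22}=H_{\alpha_2}/F_{21}=H_{\beta_2}/F_{12}$ is entire. Put
$$v_{ij}(\zeta)=\tfrac12\log|F_{ij}(\zeta)|+\tfrac12\log|F_{ij}(\bar\zeta)|.$$
These functions are psh and invariant under conjugation. As $|H_\nu(\bar\zeta)|=|H_\nu(\zeta)|$, their row sums are the $u_{\alpha_i}$ and their column sums are the $u_{\beta_j}$.

**Step 2 (Averaging over scales).** Write $R_sf(\zeta)=e^{-s}f(e^s\zeta)$ and $f^T=T^{-1}\int_0^TR_sf\,ds$. Since $\nu$ is a probability law,
$$R_su_\nu(\zeta)\le h_\nu(\operatorname{Re}\zeta),\qquad R_su_\nu(0)=0,\qquad \lim_{s\to\infty}R_su_\nu(\theta)=h_\nu(\theta)\quad(\theta\in\mathbb R^m).$$
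By the sub-mean inequality at $0$, the family $R_su_\nu$ is bounded in $L^1_{\rm loc}$. The currents $0\le dd^cR_sv_{ij}\le dd^cR_su_{\alpha_i}$ therefore have locally bounded mass, uniformly in $s$.

Along a sequence $T\to\infty$, the $u_\nu^T$ converge to psh functions $U_\nu$, and the $dd^cv_{ij}^T$ converge to closed positive currents $\Theta_{ij}$. The row and column sums of $(\Theta_{ij})$ are $dd^cU_{\alpha_i}$ and $dd^cU_{\beta_j}$. Also $U_{\alpha_1}+U_{\alpha_2}=U_{\beta_1}+U_{\beta_2}$. For $r>0$,
$$R_rf^T-f^T=\frac1T\Big(\int_T^{T+r}-\int_0^r\Big)R_sf\,ds .$$
The uniform bounds thus give $R_rU_\nu=U_\nu$. They also give $dd^cR_rV=dd^cV$ for any potential $V$ of $\Theta_{11}$.

We have $U_\nu(\zeta)\le h_\nu(\operatorname{Re}\zeta)$, with equality at real points by (F2). For real $\theta$, the subharmonic function $U_\nu(w\theta)-h_\nu(\theta)\operatorname{Re}w$ is nonpositive on $\operatorname{Re}w>0$ and vanishes at $w=1$. It therefore vanishes on that half-plane. Applying this also to $-\theta$ gives
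$$U_\nu(w\theta)=h_\nu\big((\operatorname{Re}w)\theta\big)\tag{2}$$
off the imaginary axis. Both sides are subharmonic in $w$, so (2) holds on all of $\mathbb C$.

**Step 3 (Choosing potentials).** Take a psh $V$ with $dd^cV=\Theta_{11}$. The distribution $\frac d{dr}R_rV|_{r=0}$ is pluriharmonic. It equals $\operatorname{Re}\sum_kG_k$, an entire series with $G_k$ homogeneous of degree $k$. Subtract $\operatorname{Re}\sum_{k\ne1}G_k/(k-1)$ from $V$, and then average $V(\zeta)$ with $V(\bar\zeta)$. Neither operation changes $dd^cV$, the second by the symmetry of $v_{11}$. We obtain
$$V(\bar\zeta)=V(\zeta),\qquad R_rV=V+r\operatorname{Re}G\tag{3}$$
for some complex linear form $G$.

Set $V_{11}=V$. Let $V_{12}$, $V_{21}$ and $V_{22}$ be the psh representatives of $U_{\alpha_1}-V$, $U_{\beta_1}-V$ and $U_{\alpha_2}-V_{21}$. They exist because these distributions have $dd^c$ equal to $\Theta_{12}$, $\Theta_{21}$ and $\Theta_{22}$. By (F1), at every point,
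$$V_{i1}+V_{i2}=U_{\alpha_i},\qquad V_{1j}+V_{2j}=U_{\beta_j}.\tag{4}$$

**Step 4 (Homogeneity).** Fix a real $\theta$ and let $\varphi(w)=V(w\theta)$. By (2) and (4), $\varphi$ is finite and subharmonic. Its Riesz measure is at most that of $U_{\alpha_1}(w\theta)$, which is a multiple of length on the imaginary axis. So it has a bounded density on that axis. By (3), this density is invariant under dilations and under reflection, so it is constant. Therefore
$$\varphi(w)=\rho\,|\operatorname{Re}w|+\operatorname{Re}f(w)$$
with $\rho\ge0$ and $f$ entire.

Now (3) gives $R_r\operatorname{Re}f=\operatorname{Re}f+r\operatorname{Re}(G(\theta)w)$. The linear Taylor term on the left does not depend on $r$, so $G(\theta)=0$. Comparing the other terms gives $\operatorname{Re}f(w)=\operatorname{Re}(f_1w)$. Conjugation symmetry makes $f_1$ real. Hence $V(\mathrm i\theta)=0$.

As $\theta$ was arbitrary, $G=0$. By (2), (3) and (4), all four $V_{ij}$ are positively homogeneous of degree one, finite on $\mathbb R^m$, and zero on $\mathrm i\mathbb R^m$.

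**Step 5 (Convexity).** Let $Q$ be any $V_{ij}$, and let $q=Q|_{\mathbb R^m}$. Homogeneity and upper semicontinuity give $Q(\zeta)\le c|\zeta|$. For real $\theta,\xi$, the function $\psi(w)=Q(w\theta+\mathrm i\xi)$ vanishes on the imaginary axis, and
$$\limsup_{\lambda\to\infty}\psi(\lambda)/\lambda=\limsup_{\lambda\to\infty}Q(\theta+\mathrm i\xi/\lambda)\le q(\theta).$$
By (F3), $Q(\theta+\mathrm i\xi)\le q(\theta)$. For every $\eta\in\mathbb C^m$, it follows that
$$q(\theta)\le\frac1{2\pi}\int_0^{2\pi}Q(\theta+e^{\mathrm is}\eta)\,ds\le\frac1{2\pi}\int_0^{2\pi}q\big(\theta+\operatorname{Re}(e^{\mathrm is}\eta)\big)\,ds .$$
So the upper semicontinuous function $q(\operatorname{Re}\zeta)$ is psh, which means that $q$ is convex. Being finite and positively homogeneous, $q$ is the support function of a nonempty compact convex set $K_{ij}$. Restricting (4) to $\mathbb R^m$ and using (2) proves the theorem. ∎

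### A.2 Proof of Theorem 4.3

**Step 1 (Summands are functions of the sum).** Let $K=K_1+\dots+K_k$ be a sum of compact convex sets, and let $e$ be an extreme point of $K$. Then $e$ has exactly one expression $\sum_ie_i$ with $e_i\in K_i$. Indeed, a second expression $\sum_ie_i'$ puts both points $e\pm(e_i'-e_i)$ in $K$. Each $e_i$ is extreme in $K_i$, since a segment centered at $e_i$ would translate to one centered at $e$. By compactness, $e_i$ depends continuously on the extreme point $e$.

Suppose $L\sim\mu$ is a sum of independent vectors. They are bounded, and $K(\mu)$ is the sum of the convex hulls of their supports. Each summand is therefore almost surely a Borel function of $L$, and its law satisfies both assumptions. In particular, all decompositions of $\mu$ can be realized on the probability space of a single $L$.

**Step 2 (Common refinement).** Let $L=A_1+A_2=B_1+B_2$ be two decompositions into independent summands, with laws $\alpha_i$ and $\beta_j$. Take the sets $K_{ij}$ of Theorem 4.4. Their sum is $K(\mu)$, so $L=\sum L_{ij}$ uniquely with $L_{ij}\in K_{ij}$. Uniqueness also gives
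$$A_i=L_{i1}+L_{i2},\qquad B_j=L_{1j}+L_{2j}.$$
Since $A_i$ is extreme in $K_{i1}+K_{i2}$, the vector $L_{ij}$ is a function of $A_i$. Likewise it is a function of $B_j$. The two rows of $(L_{ij})$ are therefore independent, and so are the two entries of each row. Hence all four entries are independent.

**Step 3 (At most $m$ summands).** Let $L=\sum_{i=1}^kL_i$ with independent nonconstant terms. Take independent copies $L_i'$ and put $d_i=L_i'-L_i$. Each of the $2^k$ vectors $L+\sum_{i\in I}d_i$ has law $\mu$. With positive probability, all of them are extreme and all $d_i$ are nonzero.

On this event, suppose $\sum_ic_id_i=0$ with $0<\max_i|c_i|\le1$. Consider the extreme point $L+\sum_{i:c_i<0}d_i$. Adding $c_id_i$ to its $i$-th summand keeps that summand on the segment $[L_i,L_i']$ and leaves the total unchanged. This contradicts Step 1. So the $d_i$ are linearly independent, and $k\le m$.

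**Step 4 (Primes).** The case of constant $L$ is trivial. Otherwise, choose a decomposition as in Step 3 with $k$ maximal. Let $L=C+D$ with $C,D$ independent, and apply Step 2 with $A_1=L_i$ and $(B_1,B_2)=(C,D)$. Then $L_{11}$ and $L_{12}$ are independent functions of $L_i$ that sum to $L_i$. By maximality, one of them is constant. So $L_i$ is a function of $C$ or of $D$.

Let $I$ index those $L_i$ that are functions of $C$. Then $C-L_I=L_{I^c}-D$. The left side is a function of $C$ and the right side is a function of $D$. By independence, both are constant. ∎

### A.3 Proof of Proposition 4.5

**(a)** Let $p$ approximate the identity map of $\prod_i\mathcal B_i$, and let $q$ approximate $|z|^2$. Given $z^0$, solve $\nabla q(z^0)=Dp(z^0)^\top\theta$. For small $\varepsilon$, the solution is bounded uniformly in $z^0$. The Hessian of $q-\langle\theta,p\rangle$ is then positive definite everywhere, so $z^0$ is its unique minimizer. This function is affine in the profile. Hence the bounded profile map is injective, and each of its values is extreme. The same holds for each block.

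The profile of a scalar block on an interval is thus supported on an arc of extreme points. By Step 1 of Appendix A.2, a nontrivial factorization would make this arc homeomorphic to a product of two nondegenerate continua. That is impossible, because such a product has no cut point. So this profile is a single prime.

**(b)** Each of the $n+1$ target functions is a sum of functions of single blocks. It is therefore within $\varepsilon$ of $f_t$ with a fixed positive probability. Almost surely this happens for some $t$, for every target.

**(c)** A chord of the parabola $\{(s,s^2)\}$ is determined by its nonzero difference vector. Suppose a law on the parabola were a convolution of two nondegenerate laws. Support points $c\ne c'$ and $d\ne d'$ would give two different chords with the same vector $c'-c$. So no such factorization exists.

Now let $L=C+D$ with independent summands. A left inverse of $W$ writes $(z_i,z_i^2)$ as a function of $C$ plus a function of $D$. One of these is constant, so $z_i$ is a function of $C$ or of $D$. Conclude as in Step 4 of Appendix A.2. ∎

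### A.4 Proof of Theorem 4.6 and Corollary 4.7

**Lemma A.1.** *Suppose $\mu$ factors uniquely.*

*(a) For $i\in I$, the prime $L_i$ is a function of $L_I$.*

*(b) Every law dividing that of $L_I$ is a translate of the law of $L_{I'}$ for some $I'\subseteq I$.*

*(c) Distinct primes have distinct laws.*

*Proof.* (a) We have $L_i=\phi_i(L_I+(L-L_I))$. By independence and Fubini's theorem, this remains true with $L-L_I$ frozen at a suitable value.

(b) Let $C,C'$ be independent with $C+C'$ distributed as $L_I$. Adjoin independent copies of the remaining primes to form $L\sim\mu$. These copies equal $\phi_j(L)$ almost surely, and $C=L_{I'}+\mathrm{const}$ for some $I'$. If $j\in I'\setminus I$, then $L_{I'}$ is independent of its nonconstant summand $L_j$. The law of $L_{I'\setminus\{j\}}$ would then be invariant under a nonzero translation, which is impossible.

(c) If $L_1$ and $L_2$ have the same law, so do $(L_1,L)$ and $(L_2,L)$. Then $L_2=\phi_1(L)=L_1$, which contradicts independence. ∎

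Write $L_{x,i}$ for the primes of context $x$. The lemma has the following consequence.

> $(*)$ If the law $\nu$ of a prime of any context divides the law of $L_{x,I}$, then $\nu$ is the law of $L_{x,i}$ for some $i\in I$.

Indeed, by (b), $\nu$ is a translate of the law of a nonempty subsum. The law of any prime in that subsum divides $\nu$, so it is a translate of $\nu$ by (b) again. Normalized laws that are translates are equal.

**Part 1.** The vectors $S_x$ and $L_x-S_x$ are independent under every treatment, and they determine $L_x$. By (c), the control law of $S_x$ is the convolution $\sigma$ of the laws in $\mathcal J$. Its law under treatment $t$ is $e^{s^t}\sigma(ds)$, which does not depend on $x$.

**Part 2.** By (1), unique factorization and normalization, $\ell(\mathbf z_t)=L_{x,I_x}$ for some $I_x$. Its law is the same in all contexts. By $(*)$, the set $J$ of laws of the primes in $I_x$ does not depend on $x$. So $J\subseteq\mathcal J$, and (c) gives $\ell(\mathbf z_t)=S_x^J$.

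**Part 3.** The profile $\ell(\mathbf z_{tx})$ is the sum of the primes whose laws are outside $J$. Any law in $\mathcal J\setminus J$ divides its law in all contexts. Conversely, by (b), a nondegenerate common divisor is divisible by the law of a prime. By $(*)$, that law is in $\mathcal J\setminus J$. So minimality is equivalent to $J=\mathcal J$.

Finally, $\mathbb Ee^{(S_x^J)^t/2}$ is a product of one factor for each prime in the sum. By Jensen's inequality, each factor lies in $(0,1]$, and for each prime it is below $1$ for some $t$. Hence $\mathcal H(S_x^J)$ increases strictly with $J$. ∎

**Corollary 4.7.** The three block profiles are independent and sum to the pooled profile, so they partition the primes. By Lemma A.1(a), the primes in $\ell(\mathbf z_t)$ are functions of $\mathbf z_t$, so they are treatment primes. The same argument applies to $\mathbf z_x$. A prime of both kinds would have one law across the connected design, so its profile would vanish. This is impossible, because it is its own profile. The last claim follows. ∎

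### A.5 Proof of Theorem 4.8

**Step 1 (An open set of extreme points).** Let $M$ be compact, and let $y_0$ maximize $|y|$ on $M$. Then $\langle y_0,y_0-y\rangle\ge|y-y_0|^2/2$ on $M$. So $\langle y_0,\cdot\rangle$ has a unique, nondegenerate maximum at $y_0$. For $\theta$ near $y_0$, the function $\langle\theta,\cdot\rangle$ has exactly one critical point in a fixed neighborhood of $y_0$, and this point is its unique global maximizer. For $y\in M$ near $y_0$, take $\theta$ to be the projection of $y_0$ onto the normal space at $y$. Then $y$ is that critical point, so it is extreme. It now suffices to treat the general hypothesis.

**Step 2 (The projections commute).** Take two analytic decompositions $y=a_1(y)+a_2(y)=b_1(y)+b_2(y)$ of $M$, and the sets $K_{ij}$ of Theorem 4.4. Choose a point of the open set of extreme points. Translate so that this point and its four components are $0$. Then the $a_i$ and $b_j$ are analytic retractions of $M$ that fix $0$.

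A point $y\in M$ near $0$ is extreme, with components $y_{ij}$, and $a_1(y)=y_{11}+y_{12}$. The point $a_1(y)\in M$ is also near $0$, so it is extreme. Its components must be $(y_{11},y_{12},0,0)$. Hence $b_1(a_1(y))=y_{11}$, and symmetrically $a_1(b_1(y))=y_{11}$. The same holds for every pair of indices. By analytic continuation on the connected manifold,
$$a_i\circ b_j=b_j\circ a_i\quad\text{on }M.$$

**Step 3 (Refinement).** Each $a_i\circ b_j$ is an analytic retraction, so its image $M_{ij}$ is an analytic submanifold. Let $p\in M_{11}$ and $q\in M_{12}$. Then $y=p+q\in M$, with $b_1(y)=p$ and $b_2(y)=q$. Moreover,
$$a_2(y)=b_1(a_2(y))+b_2(a_2(y))=a_2(p)+a_2(q)=0 .$$
So addition maps $M_{11}\times M_{12}$ onto $a_1(M)$, with analytic inverse $(b_1,b_2)$.

The vector $L_{ij}=a_i(b_j(L))$ is a function of $a_i(L)$ and also of $b_j(L)$. Thus $a_1(L)=L_{11}+L_{12}$ is an analytic decomposition into independent summands. An analytic decomposition has at most $\dim M$ nonconstant terms. Choose one with the most terms, and repeat Step 4 of Appendix A.2. ∎

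### A.6 Proof of Theorem 5.1

There are finitely many sets $J$. It therefore suffices to show that every subsequence has a further subsequence along which the convergence holds with one fixed $J$.

Write $C_N=\ell(\hat{\mathbf z}^N_t)$ and $D_N=\ell(\hat{\mathbf z}^N_{tx})$, and take densities against a common dominating measure. Convergence in total variation gives $\hat p^N_{t,x}/p_{0,x}\to p_{t,x}/p_{0,x}$ in $L^1(P_{0,x})$ for all $t$. By (1), $C_N+D_N\to L_x$ in $P_{0,x}$-probability.

Under $\hat P^N_{0,x}$, the vectors $C_N$ and $D_N$ are independent and normalized. By Markov's inequality, their coordinates are tight from above. Their sum is tight, so both vectors are tight. Pass to a subsequence along which, in every context, they converge in law to an independent pair $(C,D)$. Then $C+D\sim\mu_x$, and the law of $C$ does not depend on $x$.

Fatou's lemma gives $\mathbb Ee^{C^t}\le1$ and $\mathbb Ee^{D^t}\le1$. Their product is $1$, so $C$ is normalized. The argument for Part 2 of Theorem 4.6 now gives one set $J$ such that $C=\Phi_x(C+D)$, where $\Phi_x$ is the Borel map with $S_x^J=\Phi_x(L_x)$. Consequently, under $P_{0,x}$, the pair $(C_N,L_x)$ converges in law to $(\Phi_x(L_x),L_x)$.

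Let $\delta(X,Y)=\mathbb E\min(1,|X-Y|)$. For every continuous $\Psi$, we get $\delta(C_N,\Psi(L_x))\to\delta(\Phi_x(L_x),\Psi(L_x))$. Hence
$$\limsup_N\delta(C_N,S_x^J)\le2\,\delta\big(\Phi_x(L_x),\Psi(L_x)\big).$$
By Lusin's theorem, the right side can be made arbitrarily small. So $C_N\to S_x^J$ in $P_{0,x}$-probability, and under every $P_{t,x}$ by absolute continuity.

The variables $e^{C_N^t/2}$ have second moment $1$ under $\hat P^N_{0,x}$, so they are uniformly integrable. Thus $\mathcal H(\hat{\mathbf z}^N_t)\to\mathcal H(S_x^J)$ along the subsequence. Under the additional hypothesis, strict monotonicity forces $J=\mathcal J$ for every such subsequence. Therefore $C_N\to S_x$ and $D_N\to L_x-S_x$. ∎
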